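# A SHORT PROOF OF THE OPTIMALITY SYSTEM FOR ELLIPTIC STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimality system of Bergounioux and Kunisch for a linear elliptic boundary control problem with convex state and control constraints. The qualification condition is theirs: an interior point is required only in a dense separable Banach subspace. We linearize the problem before perturbing it. Its value function is then sublinear, and any linear minorant is a multiplier. The only tool is the analytic Hahn–Banach theorem in a separable space, whose proof is included. Assuming that multipliers exist in the underlying Hilbert spaces, we also give a short derivation of the one-step estimate for their Gauss-Seidel algorithm.

**Key Words:** State Constraints, Boundary Control, Lagrange Multipliers, Sublinear Functionals.

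**AMS Subject Classification:** 49K20, 49M29, 46A22

## 1. Setting of the Problem.

Throughout, $\Omega\subset\mathbb R^N$, $N\le3$, is bounded and open, and its boundary $\Gamma$ is smooth. The problem studied by Bergounioux and Kunisch [3] is

$$\min\ J(y,u)=\frac12|y-z_d|_\Omega^2+\frac\alpha2|u-u_d|_\Gamma^2 \tag{$\mathcal P$}$$

subject to

$$Ay=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.1}$$

$$\Lambda_1y\in K,\qquad u\in U. \tag{1.2}$$

The subscripts $\Omega$ and $\Gamma$ refer to the norms and inner products of $L^2(\Omega)$ and $L^2(\Gamma)$. The data are as follows.

- $Ay=-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}y)+a_0y$ is uniformly elliptic, with coefficients in $\mathcal C^2(\bar\Omega)$ and $\inf a_0>0$.
- The state belongs to $W=\{y\in L^2(\Omega)\mid Ay\in L^2(\Omega),\ y|_\Gamma\in L^2(\Gamma)\}$, which carries the graph norm.
- $L$ is a Hilbert space and $\Lambda_1\in\mathcal L(W,L)$. The sets $K\subset L$ and $U\subset L^2(\Gamma)$ are closed and convex.
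- $f,z_d\in L^2(\Omega)$, $u_d\in L^2(\Gamma)$ and $\alpha\ge0$, with $U$ bounded if $\alpha=0$.

Some pair is assumed to satisfy (1.1)–(1.2), so that $(\mathcal P)$ has a unique solution $\bar x=(\bar y,\bar u)$.

Our purpose is to give a simpler proof of the main theorem of [3], the optimality system [3, Theorem 3.2], with unchanged hypotheses and conclusion. The original proof augments the constraints (1.2) in the manner of Ito and Kunisch [9]. It establishes strong convergence of the penalized solutions, derives a penalized optimality system, bounds its multipliers and extracts weak* limits. Closely related results were obtained by Bergounioux [2] and by Bergounioux and Tiba [4].

The shortest alternative known to us is convex duality [6, Chap. III], which Azé and Bolintinéanu [1] applied to parabolic problems. In the present setting one would perturb (1.1) and show that the value function is convex and locally bounded above. One would then invoke its continuity and, by separation, its subdifferentiability, and finally differentiate the Lagrangian.

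Here we differentiate first. The value function becomes sublinear, and the qualification condition bounds it by a multiple of the norm. Thus the continuity and subdifferentiability theorems are no longer needed. The ingredients are classical: linearizing cones appear in Zowe and Kurcyusz [11], and multipliers are obtained from sublinear functionals in the Hahn–Banach–Lagrange theory of Simons [10]. We use none of their theorems.

Sections 2 and 3 contain the complete proof. Section 4 is a supplement on the algorithm of [3].

## 2. Linearized Formulation.

Set $X=W\times L^2(\Gamma)$, and let $C$ be the convex set of pairs in $X$ satisfying (1.2). Define the linear maps

$$E(y,u)=(Ay,\ y|_\Gamma-u),\qquad g(y,u)=(\bar y-z_d,y)_\Omega+\alpha(\bar u-u_d,u)_\Gamma .$$

Thus $g=J'(\bar x)$, and $E(x-\bar x)=(Ay-f,\ y|_\Gamma-u)$ is the residual of $x=(y,u)$ in (1.1). The cone

$$T=\{\,t(x-\bar x)\mid t>0,\ x\in C\,\}$$

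contains $0$, and it is stable under addition because $C$ is convex. Moreover

$$h\in T,\quad Eh=0\quad\Longrightarrow\quad g(h)\ge0. \tag{2.1}$$

Indeed, for such $h$ and small $s>0$ the pair $\bar x+sh$ is feasible, so $0\le J(\bar x+sh)-J(\bar x)=s\,g(h)+O(s^2)$.

A real function $p$ is *sublinear* if $p(\xi+\eta)\le p(\xi)+p(\eta)$ and $p(t\xi)=tp(\xi)$ for $t\ge0$. The following statement is a case of the Hahn–Banach theorem. To leave nothing to citation we recall a proof, by the known device of iterated directional derivatives (compare [5, §3.1] and [10, §1]).

**PROPOSITION 2.1.** *Let $p$ be sublinear on a separable normed space $V$, with $p\le\kappa|\cdot|_V$ for some $\kappa\ge0$. Then there is $\ell\in V'$ with $\ell\le p$.*

*Proof.-* Take a dense sequence $(\xi_k)_{k\ge1}$, and put $p_0=p$ and

$$p_k(\xi)=\inf_{t\ge0}\ \{\,p_{k-1}(\xi+t\xi_k)-t\,p_{k-1}(\xi_k)\,\}.$$

If $p_{k-1}$ is sublinear, the expression in braces is sublinear in $(\xi,t)$ and at least $-p_{k-1}(-\xi)$. So $p_k$ is finite and sublinear. The choices $t=0$ and $t=1$ give $p_k\le p_{k-1}$ and $p_k(-\xi_k)\le-p_{k-1}(\xi_k)$.

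Since $p_k(\xi)\ge-p_k(-\xi)\ge-\kappa|\xi|_V$, the $p_k$ decrease to a finite sublinear $\ell\le p$. It is continuous, because $\ell(\xi)-\ell(\eta)\le\ell(\xi-\eta)\le\kappa|\xi-\eta|_V$. Finally $0\le\ell(\xi_k)+\ell(-\xi_k)\le p_{k-1}(\xi_k)+p_k(-\xi_k)\le0$. By density $\ell$ is odd, and an odd sublinear function is linear. ■

## 3. Optimality Conditions.

Let $V=V_1\times V_2$ be a separable Banach space, densely and continuously embedded in $L^2(\Omega)\times L^2(\Gamma)$. The qualification condition of [3] reads:

$(\mathcal H)$ *There are $\rho>0$ and a set $\mathcal M\subset C$, bounded in $L^2(\Omega)\times L^2(\Gamma)$, such that every $\xi\in V$ with $|\xi|_V\le\rho$ equals $E(x-\bar x)$ for some $x\in\mathcal M$.*

The test functions are taken in

$$W_{1,2}=\{y\in L^2(\Omega)\mid Ay\in V_1,\ y|_\Gamma\in V_2\},\qquad |y|^2_{W_{1,2}}=|y|_\Omega^2+|Ay|_{V_1}^2+\big|y|_\Gamma\big|_{V_2}^2 .$$

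The space $L_1=\Lambda_1(W_{1,2})$ is normed by $|z|_{L_1}=\inf\{|y|_{W_{1,2}}\mid\Lambda_1y=z\}$. This is how we read the "graph norm" of [3]; adding $|z|_L$ gives an equivalent norm. Angle brackets denote duality pairings.

**THEOREM 3.1** ([3, Theorem 3.2]). *Under $(\mathcal H)$, the solution $(\bar y,\bar u)$ of $(\mathcal P)$ satisfies, besides (1.1), the following system for some $(\bar q,\bar r)\in V_1'\times V_2'$ and $(\bar\mu_1,\bar\mu_2)\in L_1'\times V_2'$:*

$$(\bar y-z_d,y)_\Omega+\langle\bar q,Ay\rangle+\langle\bar r,y|_\Gamma\rangle+\langle\bar\mu_1,\Lambda_1y\rangle=0\quad\text{for all }y\in W_{1,2}, \tag{3.1}$$

$$\alpha(\bar u-u_d)-\bar r+\bar\mu_2=0\quad\text{in }V_2', \tag{3.2}$$

$$\langle\bar\mu_1,\Lambda_1(y-\bar y)\rangle\le0\quad\text{for all }y\in\bar y+W_{1,2}\text{ with }\Lambda_1y\in K, \tag{3.3}$$

$$\langle\bar\mu_2,u-\bar u\rangle\le0\quad\text{for all }u\in U\cap(\bar u+V_2). \tag{3.4}$$

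*Proof.-* For $\xi\in V$ set

$$p(\xi)=\inf\{\,g(h)\mid h\in T,\ Eh=-\xi\,\}.$$

By (2.1), $p(0)=0$. For $\xi\ne0$, condition $(\mathcal H)$ gives $x\in\mathcal M$ with $E(x-\bar x)=-\rho\,\xi/|\xi|_V$. Choosing $h=\rho^{-1}|\xi|_V(x-\bar x)$, we get

$$p(\xi)\le\kappa|\xi|_V,\qquad\text{where }\ \kappa=\rho^{-1}\sup_{x\in\mathcal M}|g(x-\bar x)|<\infty .$$

As $T$ is a convex cone, $p$ is positively homogeneous and subadditive, and $0=p(0)\le p(\xi)+p(-\xi)$ excludes the value $-\infty$. Proposition 2.1 therefore gives $\ell=(\bar q,\bar r)\in V_1'\times V_2'$ with $\ell\le p$. Taking $\xi=-Eh$, we obtain

$$g(h)+\ell(Eh)\ge0\quad\text{for all }h\in T\text{ with }Eh\in V. \tag{3.5}$$

Define $\bar\mu_2$ by (3.2), and define $\nu\in W_{1,2}'$ by

$$\nu(y)=-(\bar y-z_d,y)_\Omega-\langle\bar q,Ay\rangle-\langle\bar r,y|_\Gamma\rangle .$$

With $h=(0,u-\bar u)$, inequality (3.5) is (3.4). With $h=(y,0)$, it says that

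$$\nu(y)\le0\quad\text{for all }y\in W_{1,2}\text{ with }\Lambda_1(\bar y+y)\in K. \tag{3.6}$$

If $\Lambda_1y=0$, this applies to both $y$ and $-y$, so $\nu(y)=0$. Hence $\langle\bar\mu_1,\Lambda_1y\rangle:=\nu(y)$ is a well defined linear form on $L_1$, of norm at most $|\nu|_{W_{1,2}'}$. Its definition is (3.1), and (3.6) is (3.3). ■

**REMARK 3.1.** The proof also gives the bound $|(\bar q,\bar r)|_{V'}\le\kappa$. It does not use the completeness or the density of $V$. Separability can be dropped too, if Proposition 2.1 is replaced by the general Hahn–Banach theorem. Once $\bar x$ is given, only the linearity of $A$ and of the trace matters.

## 4. Lagrangian Algorithms.

The other result proved in detail in [3] is Theorem 4.3, on a splitting method. Its proof can also be shortened. Fix $\gamma,c>0$, $\rho_1\in(0,2\gamma]$ and $\rho_2\in(0,\gamma]$, let $P_K$ be the projection onto $K$, and put

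$$L_\gamma(y,u,q,r)=J(y,u)+(q,Ay-f)_\Omega+(r,y-u)_\Gamma+\frac\gamma2|Ay-f|_\Omega^2+\frac\gamma2|y-u|_\Gamma^2 .$$

**Algorithm $\mathcal A^{GS}$** [3]

- Step 1. Start from $q_0\in L^2(\Omega)$, $r_0,u_{-1}\in L^2(\Gamma)$ and $\lambda_0\in L$.
- Step 2. Pick $k_n\ge0$. With $\lambda^0=\lambda_n$ and $u^{-1}=u_{n-1}$, compute for $j=0,\dots,k_n$
$$\begin{aligned}
y^j&=\operatorname{Arg\,min}\{L_\gamma(y,u^{j-1},q_n,r_n)+\tfrac c2\operatorname{dist}(\Lambda_1y+\lambda^j/c,K)^2\mid y\in W\},\\
\lambda^{j+1}&=c\,(I-P_K)(\Lambda_1y^j+\lambda^j/c),\\
u^j&=\operatorname{Arg\,min}\{L_\gamma(y^j,u,q_n,r_n)\mid u\in U\}.
\end{aligned}$$
Then $(y_n,u_n,\lambda_{n+1})=(y^{k_n},u^{k_n},\lambda^{k_n+1})$.
- Step 3. Let $\hat a_n$ and $\hat d_n$ be the means over $j=0,\dots,k_n$ of $a^j=Ay^j-f$ and $d^j=y^j|_\Gamma-u^j$. Set $q_{n+1}=q_n+\rho_1\hat a_n$ and $r_{n+1}=r_n+\rho_2\hat d_n$.

We assume that (3.1)–(3.4) hold with $V=L^2(\Omega)\times L^2(\Gamma)$ and with $\bar\mu_1\in L$, and that

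$$(\bar\mu_1,z-\Lambda_1\bar y)_L\le0\quad\text{for all }z\in K. \tag{4.1}$$

Relation (4.1) is also what underlies [3, (4.10)]. Theorem 3.1 provides such multipliers when $(\mathcal H)$ holds for this $V$ and $\Lambda_1(W)=L$, since $L_1$ and $L$ then have equivalent norms.

A tilde denotes an error: $\tilde y_n=y_n-\bar y$, $\tilde\lambda_n=\lambda_n-\bar\mu_1$, and so on. Omitting the subscripts of the norms, we write $\theta=\rho_2/\gamma$, $d_n=y_n|_\Gamma-u_n$, $b_n=d_n-\theta\hat d_n$ and

$$S_n=|\tilde y_n|_\Omega^2+\alpha|\tilde u_n|^2+\Big(\gamma-\frac{\rho_1}2\Big)|Ay_n-f|^2,$$

$$\Phi_n(k)=\frac{k+1}{2\rho_1}|\tilde q_n|^2+\frac{k+1}{2\rho_2}|\tilde r_n|^2+\frac1{2c}|\tilde\lambda_n|^2+\frac\gamma2|\tilde u_{n-1}|^2 .$$

**THEOREM 4.1.** *If multipliers as above exist, then for all $n\ge0$*

$$S_n+\frac{\gamma-\rho_2}2|d_n|^2\le\Phi_n(k_n)-\Phi_{n+1}(k_n). \tag{4.2}$$

*If in addition $(k_n)$ is nonincreasing, then*

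$$\sum_{n\ge1}\Big(S_n+\frac\gamma2|d_n|^2\Big)\le\Phi_1(k_1)+\frac\gamma2|b_0|^2 . \tag{4.3}$$

*Proof.-* Subtract (3.1) from the Euler equation for $y^j$ and test with $\tilde y^j$:

$$|\tilde y^j|_\Omega^2+(\tilde q_n+\gamma a^j,a^j)_\Omega+(\tilde r_n+\gamma(\tilde y^j-\tilde u^{j-1}),\tilde y^j)_\Gamma+(\tilde\lambda^{j+1},\Lambda_1\tilde y^j)_L=0. \tag{4.4}$$

The vector $\lambda^{j+1}$ is normal to $K$ at the point $\Lambda_1y^j-(\lambda^{j+1}-\lambda^j)/c$. By (4.1), the last term of (4.4) is therefore at least

$$\tfrac1c(\tilde\lambda^{j+1},\tilde\lambda^{j+1}-\tilde\lambda^j)_L\ge\tfrac1{2c}\big(|\tilde\lambda^{j+1}|^2-|\tilde\lambda^j|^2\big).$$

The control satisfies

$$(r_n+\gamma d^j-\alpha(u^j-u_d),\,u-u^j)_\Gamma\le0\quad\text{for all }u\in U. \tag{4.5}$$

With (3.2) and (3.4), this gives $\alpha|\tilde u^j|^2-(\tilde r_n+\gamma d^j,\tilde u^j)_\Gamma\le0$. Add this to (4.4), and use the identity

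$$2(y-v,y)-2(y-u,u)=|y-u|^2+|y-v|^2+|u|^2-|v|^2$$

in $L^2(\Gamma)$ with $(y,u,v)=(\tilde y^j,\tilde u^j,\tilde u^{j-1})$. Now sum over $j$. Step 3 gives

$$(\tilde q_n,\hat a_n)=\frac1{2\rho_1}\big(|\tilde q_{n+1}|^2-|\tilde q_n|^2\big)-\frac{\rho_1}2|\hat a_n|^2,$$

and likewise for $\tilde r_n$. Since $(k_n+1)|\hat a_n|^2\le\sum_j|a^j|^2$, discarding nonnegative terms leaves

$$S_n+\frac\gamma2\sum_j\big(|d^j|^2-\theta|\hat d_n|^2\big)+\frac\gamma2\sum_j|y^j-u^{j-1}|_\Gamma^2\le\Phi_n(k_n)-\Phi_{n+1}(k_n). \tag{4.6}$$

The first sum is at least $(1-\theta)\sum_j|d^j|^2\ge(1-\theta)|d_n|^2$, which proves (4.2).

For (4.3), let $n\ge1$. As $2\theta-\theta^2\ge\theta$, the first sum is also at least $\sum_j|d^j-\theta\hat d_n|^2\ge|b_n|^2$. Since $r_n+\gamma b_{n-1}=r_{n-1}+\gamma d_{n-1}$, inequality (4.5) holds for $j=-1$ as well, with $d^{-1}:=b_{n-1}$. Put $\delta^j=u^j-u^{j-1}$. Comparing (4.5) for $j$ and $j-1$ yields $(d^j-d^{j-1},\delta^j)\ge0$, whence

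$$|y^j-u^{j-1}|_\Gamma^2=|d^j+\delta^j|^2\ge|d^j|^2-|d^{j-1}|^2+|d^{j-1}+\delta^j|^2 .$$

So the second sum in (4.6) is at least $|d_n|^2-|b_{n-1}|^2$. As $\Phi_{n+1}(k_{n+1})\le\Phi_{n+1}(k_n)$, summation over $n$ gives (4.3). ■

**REMARK 4.1.** Estimate (4.2) is [3, (4.6)] with a nonnegative term removed from its right-hand side. The summed estimate in [3] has $\frac{\gamma-\rho_2}2|d_0|^2$ where (4.3) has $\frac\gamma2|b_0|^2$. It follows from (4.3) when $k_0=0$, since then $b_0=(1-\theta)d_0$. For $k_0\ge1$ we do not obtain that constant. The step [3, (4.11)] leading to it appears to use $r_n-r_{n-1}=\rho_2d_{n-1}$, whereas Step 3 involves the mean $\hat d_{n-1}$.

**REMARK 4.2.** Completing the square as in (4.6) is familiar from the alternating direction method; see He and Yuan [8]. The comparison of successive controls goes back to [7]. It is not needed for (4.2).

## 5. Conclusion.

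Under $(\mathcal H)$, the optimality system of [3] comes from a single linear minorant of the linearized value function. That minorant is the pair $(\bar q,\bar r)$, and the two constraint multipliers are read off from it. The penalization in [3] retains its own interest, since it also exhibits the multipliers as weak* limits of penalized ones, but it is not needed to prove the theorem.
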